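\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A converse for inexact mirror descent]{A converse to the regret bound of inexact online proximal mirror descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inexact online proximal mirror descent on $\R^n$ has a dynamic regret bound that is free of the horizon and quadratic in the accumulated error. We ask which other methods share this bound. For $n\geq3$, we prove that an arbitrary map from the current point and gradient to the next point has the bound if and only if it is exactly a mirror descent step, with a strongly convex and smooth mirror map and step-sizes bounded above and below. No continuity or measurability is assumed, and the statement is false for $n=2$. We obtain two further results: (i) For $n\geq 3$, zero-mean errors cost only their variance if and only if the method is gradient descent with a fixed preconditioner. (ii) In every norm, the best possible constant in the bound is of the order of the squared Banach--Mazur distance to Euclidean space.
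\end{abstract}

\maketitle

\section{Introduction}

Many problems in signal processing, control and machine learning ask for the minimizer of a cost that changes while the algorithm is running \cite{DSBM,SDPLG}. There is often time for only one step on each cost, and even this step is computed approximately. One therefore looks for updates that store little and tolerate errors.

A standard model is the sequence of composite problems
\[
\min_{x\in\R^n} f_k(x):=g_k(x)+h_k(x),\qquad k=1,2,\dots,
\]
with $g_k$ smooth and convex and $h_k$ a convex regularizer. Choi, Lee and Yun \cite{CLY} studied the inexact online proximal mirror descent
\begin{equation}\label{alg}
\begin{split}
&y_k=\underset{x\in\R^n}{\arg\min}\Big\{h_k(x)+\ip{\nabla g_k(x_{k-1})+e_k}{x}+\frac1{\lambda_k}V_\omega(x,x_{k-1})\Big\},\\
&\|x_k-y_k\|\leq\ep_k,
\end{split}
\end{equation}
with a constant step-size. Here $V_\omega$ is the Bregman divergence of a strongly convex and smooth function $\omega$. With $x_k^*$ a minimizer of $f_k$, the dynamic regret is
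\[
R_T=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big).
\]
We write $\Sigma_T$, $E_T$ and $P_T$ for the sums over $k\leq T$ of $\|x_k^*-x_{k-1}^*\|$, $\|e_k\|_*$ and $\ep_k$. A bar denotes the corresponding sum of squares.

For the Euclidean method and strongly convex losses, the bound $O(1+\Sigma_T+E_T)$ was proved in \cite{DSR}. Proximal errors were included in \cite{ASD}, where the bound for merely convex losses contains a term of order $T$. The work \cite{CLY} removed this term and obtained, on the whole space,
\[
R_T=O\big(1+P_T+\bar\Sigma_T+(E_T+P_T+\Sigma_T)^2\big).
\]
In the simplest case, where $h_k=0$, $e_k=0$ and all losses have a common minimizer $z$, the argument there gives
\begin{equation}\label{robust}
R_T\leq C\big(\|x_0-z\|+P_T\big)^2 .
\end{equation}
That argument uses the three-point identity for $V_\omega$ and both assumptions on $\omega$. The inequality \eqref{robust}, however, mentions neither $\omega$ nor a divergence. This leads to our question: \emph{which updates $x_k\approx F(x_{k-1},\nabla g_k(x_{k-1}))$ satisfy \eqref{robust}?}

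Several earlier results single out mirror descent. It is nearly minimax optimal for a broad class of online problems \cite{SST}, and it is minimax optimal for a robustness criterion that is itself defined through $\omega$ \cite{AH}. These results do not exclude other methods. In \cite{GWS}, a natural discretization of a Riemannian gradient flow is shown to be mirror descent precisely when the metric is a Hessian. Closest to our question, \cite{BKPPV} constructs one non-Hessian geometry in which the static regret is linear. The paper \cite{SFJ} fixes the algorithm to be mirror descent and characterizes the deviations against which it has no regret. Both of these papers obtain lower bounds by driving the iterates around a loop. The influence of $\omega$ on the tolerance to inexact steps is studied in \cite{SSKM}, again within the class of mirror descent methods.

We answer the question for all maps $F$ in dimension $n\geq3$. The single inequality \eqref{robust} forces the exact identity
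\[
\nabla\omega(F(x,p))=\nabla\omega(x)-\lambda(x,p)\,p\qquad\text{for all }x,p,
\]
and it forces $\omega$ to satisfy precisely the assumptions made in \cite{CLY}. The difficulty is that no metric or potential is given and $F$ cannot be differentiated. Both $\omega$ and its regularity have to be built from the regret bound. We also determine when random errors average out, a question suggested by the Euclidean experiments with Gaussian errors in \cite{CLY}. Finally, we find the order of the best constant $C$ in every norm. Table \ref{tab} compares these results with earlier ones.

\begin{table}[ht]
\centering\scriptsize
\renewcommand{\arraystretch}{1.4}
\caption{\bf Hypotheses and conclusions}\label{tab}
\begin{tabular}{|l|p{5.3cm}|p{5.6cm}|}
\hline
Ref. & Hypothesis & Conclusion\\ \hline
\cite{CLY} & Mirror descent, $\omega$ strongly convex and smooth & \eqref{robust} and its composite version\\ \hline
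\cite{BKPPV} & One smooth non-Hessian geometry & Linear static regret\\ \hline
This paper & Any $F$ satisfying \eqref{robust}, $n\geq3$ & Mirror descent, $\omega$ strongly convex and smooth\\ \hline
This paper & Any $F$ averaging zero-mean errors, $n\geq3$ & Gradient descent with a fixed preconditioner\\ \hline
This paper & Any $F$ satisfying \eqref{robust}, any norm & $C\geq Ld^2/32$, sharp up to an absolute factor\\ \hline
\end{tabular}

\smallskip
$L$ is the smoothness constant and $d$ is the Banach--Mazur distance to Euclidean space.
\end{table}

Section 2 contains the assumptions and the main theorems. In Section 3 we construct Lyapunov functions from the regret bound and recover a mirror map from them. The theorems are proved in Section 4. Section 5 applies them to familiar methods and gives the counterexample in the plane.

\section{Main results}

We fix a norm $\|\cdot\|$ on $\R^n$ with dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $|x|_H=\ip{Hx}{x}^{1/2}$ for a symmetric positive definite matrix $H$. A function $g$ is $L$-smooth if $\|\nabla g(x)-\nabla g(y)\|_*\leq L\|x-y\|$ for all $x,y$.

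\smallskip\noindent{\bf Assumption 1}
\begin{itemize}
\item $g_k$ is convex and $L$-smooth, and $h_k$ is convex and $B$-Lipschitz.
\item $f_k$ has a minimizer $x_k^*$. We set $x_0^*=x_1^*$.
\end{itemize}
The Bregman divergence is $V_\omega(x,y)=\omega(x)-\omega(y)-\ip{\nabla\omega(y)}{x-y}$.

\smallskip\noindent{\bf Assumption 2}
\begin{itemize}
\item $\omega:\R^n\to\R$ is $G$-smooth, and $V_\omega(x,y)\geq\frac\sigma2\|x-y\|^2$ with $\sigma>0$.
\end{itemize}

We first record the direct estimate in the form that we need.

\begin{theorem}[Variable step-sizes]\label{thm-direct}
Let Assumptions 1 and 2 hold, and let $0<\lambda_-\leq\lambda_k\leq\lambda_+<2\sigma/L$. Put $\theta=\min\{1,\frac{2\sigma}{\lambda_+L}-1\}$. Then the iterates \eqref{alg} satisfy
\[
R_T\leq\frac{\big(G(\|x_0-x_0^*\|+\Sigma_T+P_T)+2\lambda_+E_T\big)^2}{\sigma\theta\lambda_-}+L\bar P_T+2BP_T .
\]
\end{theorem}

\noindent This is a modest extension of \cite[Theorem 2.2]{CLY}. With our normalization of $\sigma$, the endpoint $\lambda_+=2\sigma/L$ must be excluded: $\omega=\frac\sigma2x^2$ and $g_k=\frac L2x^2$ then give $x_k=(-1)^kx_0$.

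We turn to the converse. A \emph{rule} is an arbitrary map $F:\R^n\times\R^n\to\R^n$. Given $L>0$ and $z\in\R^n$, a \emph{run} consists of convex $L$-smooth losses $g_1,\dots,g_T$, all minimized at $z$, and of arbitrary points $x_0,\dots,x_T$. Its errors and regret are
\[
\ep_k=\|x_k-F(x_{k-1},\nabla g_k(x_{k-1}))\|,\qquad R_T=\sum_{k=1}^T\big(g_k(x_k)-g_k(z)\big).
\]
We call $F$ \emph{$(L,C)$-robust} if \eqref{robust} holds for every $z$ and every run, and \emph{robust} if this is so for some $L,C>0$. We call $F$ a \emph{mirror rule} if there are $\omega$ satisfying Assumption 2 and constants $0<\lambda_-\leq\lambda_+$ such that, for all $x$ and $p$,
\begin{equation}\label{mirror}
\nabla\omega(F(x,p))=\nabla\omega(x)-\lambda(x,p)\,p\quad\text{with}\quad\lambda(x,p)\in[\lambda_-,\lambda_+].
\end{equation}

\begin{theorem}[Converse]\label{thm-converse}
Let $n\geq3$. A rule is robust if and only if it is a mirror rule.
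\end{theorem}

\noindent Robustness involves no regularizer, no gradient error and no motion of the minimizer. By Theorems \ref{thm-direct} and \ref{thm-converse}, every robust rule nevertheless extends to a method that handles all three. The condition $n\geq3$ cannot be relaxed to $n\geq2$; see Example \ref{ex-plane}.

Next we consider zero-mean errors. Let $\varsigma_1,\varsigma_2,\dots$ be independent uniform signs. A \emph{random run} has deterministic $x_0$, $z$ and $T$, and
\[
x_k=F(x_{k-1},\nabla g_k(x_{k-1}))+\varsigma_k\zeta_k,
\]
where the loss $g_k$ is as above, and both $g_k$ and $\zeta_k\in\R^n$ may depend on $\varsigma_1,\dots,\varsigma_{k-1}$. We call $F$ \emph{$(L,C)$-averaging} if every random run satisfies
\begin{equation}\label{averaging}
\mathbb E R_T\leq C\big(\|x_0-z\|^2+\mathbb E\bar P_T\big),
\end{equation}
and \emph{averaging} if this is so for some $L,C>0$.

\begin{theorem}[Zero-mean errors]\label{thm-random}
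\leavevmode
\begin{enumerate}
\item Let $n\geq3$. A rule is averaging if and only if $F(x,p)=x-\lambda(x,p)Ap$, where $A$ is a fixed symmetric positive definite matrix and $0<\inf\lambda\leq\sup\lambda<\infty$.
\item Let $n\geq2$ and $L>0$, and let $F$ be a mirror rule for which $\nabla\omega$ is not affine. There are $c,\ep,r_0>0$ such that, for all $r\geq r_0$ and $T\geq2$, some random run with $\|x_0-z\|=r$ and $\ep_k\leq\ep$ has $R_T\geq c\,rT$ for every outcome of the signs.
\end{enumerate}
\end{theorem}

\noindent Thus bounded zero-mean errors give regret $O(r^2+T)$ for a quadratic mirror map, while every other mirror map can be made to pay the product $rT$.

For the last result, let $d$ be the least number such that $\|\cdot\|\leq|\cdot|_H\leq d\|\cdot\|$ for some $H$. This is the Banach--Mazur distance to Euclidean space. It is at most $\sqrt n$, and it equals $n^{|1/2-1/q|}$ for the $\ell_q$ norm \cite{TJ}.

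\begin{theorem}[Best constant]\label{thm-constant}
For every $n$ and every norm, an $(L,C)$-robust rule has $C\geq Ld^2/32$. Gradient descent with a suitable fixed preconditioner is $(L,2Ld^2)$-robust.
\end{theorem}

\noindent In the $\ell_1$ norm, for instance, the best constant is of order $Ln$, and no choice of mirror map improves this order.

These theorems concern deterministic, time-invariant rules without memory on the whole space. We make no claim about other methods, and we do not classify the robust rules in the plane.

\section{Technical lemmas}

We use the three-point identity
\begin{equation}\label{three}
V_\omega(z,x)-V_\omega(z,y)-V_\omega(y,x)=\ip{\nabla\omega(x)-\nabla\omega(y)}{y-z}
\end{equation}
and the following standard facts.
\begin{itemize}
\item[(F1)] Let $v\neq0$. If $\ip qp\geq0$ for all $p$ in a dense subset of $\{p:\ip pv>0\}$, then $q$ is a nonnegative multiple of $v$.
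\item[(F2)] A Lipschitz function is differentiable a.e. If its derivative in a fixed direction is at least $c$ a.e.\ in a convex open set, then it grows at rate at least $c$ along \emph{every} segment with that direction in the closure of the set. (Mollify and use continuity.)
\item[(F3)] A bi-Lipschitz change of variables preserves null sets and obeys the chain rule a.e.
\end{itemize}

\begin{lemma}\label{lem-step}
Under the hypotheses of Theorem \ref{thm-direct},
\begin{equation}\label{onestep}
\theta\lambda_-\big(f_k(y_k)-f_k(x_k^*)\big)+V_\omega(x_k^*,y_k)\leq V_\omega(x_k^*,x_{k-1})+\lambda_+\|e_k\|_*\|y_k-x_k^*\|.
\end{equation}
Moreover, $\sqrt{V_\omega}$ is Lipschitz in each variable with constant $\Lambda=G/\sqrt{2\sigma}$.
\end{lemma}

\begin{proof}
Write $x,y,z$ for $x_{k-1},y_k,x_k^*$ and drop the index $k$. There is $s\in\partial h(y)$ with $\nabla\omega(x)-\nabla\omega(y)=\lambda(s+\nabla g(x)+e)$. Put $\Delta=\ip{s+\nabla g(x)}{y-z}$. Convexity and smoothness give
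\[
\Delta\geq f(y)-f(z)-\tfrac L2\|y-x\|^2 .
\]
Let $q=\nabla g(x)-\nabla g(z)$. Since $-\nabla g(z)\in\partial h(z)$, monotonicity of $\partial h$ and cocoercivity of $\nabla g$ give
\[
\Delta\geq\ip q{y-z}\geq\tfrac1L\|q\|_*^2-\|q\|_*\|y-x\|\geq-\tfrac L4\|y-x\|^2 .
\]
Combining these with weights $\theta$ and $1-\theta$, and using $(1+\theta)\lambda L\leq2\sigma$, we obtain $\lambda\Delta\geq\theta\lambda(f(y)-f(z))-V_\omega(y,x)$. Now \eqref{three} yields \eqref{onestep}.

By \eqref{three} again, moving either variable of $V=V_\omega(z,x)$ by a distance $t$ increases it by at most $\frac G2t^2+Gt\|x-z\|\leq\Lambda^2t^2+2\Lambda t\sqrt V$. This proves the last claim.
\end{proof}

In the rest of this section, $F$ is an $(L,C)$-robust or $(L,C)$-averaging rule. Replacing $F(x,p)$ by $F(x,Lp)$ and $C$ by $C/L$, we may assume $L=1$. We then put $M=\sqrt{2C}$.

Call $(x,p,z)$ \emph{admissible} if $\ip p{x-z}\geq\|p\|_*^2>0$. In this case the loss
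\begin{equation}\label{rankone}
g(w)=\frac{\ip p{w-z}^2}{2\ip p{x-z}}
\end{equation}
is convex, $1$-smooth and minimized at $z$, and $\nabla g(x)=p$. We write $y=F(x,p)$ and $\ell=2g(y)$, so that $\ell\leq\|y-z\|^2$. The next construction is a version of the available storage of Willems \cite{W}.

\begin{lemma}\label{lem-lyap}
There are constants $K,c,\gamma>0$ and functions $U_z:\R^n\to\R$, $z\in\R^n$, with the following properties.
\begin{enumerate}
\item $\|F(x,p)-x\|\leq K\|p\|_*$ for all $x,p$.
\item $U_z$ is $K$-Lipschitz, and $c\|x-z\|\leq U_z(x)\leq M\|x-z\|$.
\item If $(x,p,z)$ is admissible, then $U_z(x)\geq\sqrt\ell$ and
\begin{equation}\label{decrease}
U_z(x)-U_z(y)\geq\gamma\,\ell/\|y-z\|,
\end{equation}
where the right side is read as $0$ if $y=z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\beta>0$ such that $\frac\beta2|\cdot|^2$ is $1$-smooth. Take one exact step from $x$ on the loss $\frac\beta2|\cdot-z|^2$ with $z=x-p/\beta$. This gives $\beta|F(x,p)-z|^2\leq M^2\|p/\beta\|^2$, and (1) follows with some $K\geq1$. In particular $F(x,0)=x$.

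For $x\neq z$, let $s=\|x-z\|$ and choose $a$ with $\|a\|_*=1$ and $\ip a{x-z}=s$. Then $p=sa/(2K)$ is admissible and $\|y-x\|\leq s/2$, so $\ell\geq s^2/(8K)$. Hence the lower bound in (2) will follow from $U_z(x)\geq\sqrt\ell$. We may enlarge $K$ afterwards, and we take $\gamma=1/(2\sqrt{4M^2+1})$.

\smallskip\noindent\textbf{(Case 1)} $F$ is robust. Define
\[
U_z(x)=\sup\big\{\sqrt{2R_T}-2MP_T\big\},
\]
where the supremum is over all runs with minimizer $z$, $x_0=x$ and $T\geq0$. By \eqref{robust}, the value of a run is at most $M\|x-z\|-MP_T$. Thus $0\leq U_z(x)\leq M\|x-z\|$. We may restrict the supremum to runs of nonnegative value. Such runs have $P_T\leq\|x-z\|$, and so $2R_T\leq4M^2\|x-z\|^2$.

A round with zero loss leads from $x$ to any $x'$ with error $\|x-x'\|$. Hence $U_z$ is $2M$-Lipschitz. One exact step on \eqref{rankone} shows that $U_z(x)\geq\sqrt\ell$. If this step is placed in front of a run from $y$ of nonnegative value, the value increases by
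\[
\sqrt{2R_T+\ell}-\sqrt{2R_T}\geq\frac{\ell}{2\sqrt{2R_T+\ell}}\geq\frac{\gamma\ell}{\|y-z\|}
\]
when $\ell>0$, and it is unchanged when $\ell=0$. This proves \eqref{decrease}.

\smallskip\noindent\textbf{(Case 2)} $F$ is averaging. Let $W_z(x)$ be the supremum of $\mathbb E[2R_T-M^2\bar P_T]$ over random runs from $x$ with minimizer $z$. Then $0\leq W_z(x)\leq M^2\|x-z\|^2$, and we put $U_z=\sqrt{W_z}$. An initial exact step on \eqref{rankone} gives $W_z(x)\geq\ell+W_z(y)$, which implies (3) as above.

Now begin with a zero loss and the error $\varsigma_1\zeta$, and continue with random runs from $x\pm\zeta$. Exact rounds with zero loss make their lengths equal. We obtain
\[
W_z(x)\geq\tfrac12\big(W_z(x+\zeta)+W_z(x-\zeta)\big)-M^2\|\zeta\|^2 .
\]
So $W_z-M'|\cdot-z|^2$ is midpoint concave for some $M'$ independent of $z$. Being locally bounded, it is concave. It is $O(s^2)$ on the ball of radius $2s$ about $z$, so $W_z$ is $O(s)$-Lipschitz on the ball of radius $s$, uniformly in $z$ and $s$. Together with $W_z(x)\geq c^2\|x-z\|^2$, this shows that $\sqrt{W_z}$ is Lipschitz, uniformly in $z$.
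\end{proof}

We now send the minimizer to infinity, as in the construction of Busemann functions. For each $v\in\Q^n\setminus\{0\}$, the Arzel\`a--Ascoli theorem gives $t_j\to\infty$ such that
\[
b_v(x)=\lim_{j\to\infty}\big(U_{-t_jv}(x)-U_{-t_jv}(0)\big)
\]
exists for all $x$. The function $b_v$ is $K$-Lipschitz. If $\ip pv>0$, then $(x,p,-t_jv)$ is admissible for large $j$, and \eqref{decrease} gives in the limit
\begin{equation}\label{buse}
b_v(x)-b_v(F(x,p))\geq\gamma\,\ip pv/\|v\|\qquad\text{whenever }\ip pv>0 .
\end{equation}
This holds for gradients $p$ of every size, which is why the final identity is exact. To identify $\nabla b_v$ we use the following classical theorem.

\begin{lemma}[Blaschke--Kakutani; see \cite{Ka,J,Am}]\label{lem-BK}
Let $X$ be a real normed space of finite dimension at least three. If every hyperplane through the origin is the range of a linear projection of norm one, then the norm of $X$ comes from an inner product.
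\end{lemma}

\begin{lemma}\label{lem-point}
Let $n\geq3$. For a.e.\ $x$ there are a symmetric positive definite matrix $H(x)$ and numbers $\alpha_v(x)>0$ such that
\begin{equation}\label{structure}
\nabla b_v(x)=\alpha_v(x)H(x)v\qquad\text{for all }v\in\Q^n\setminus\{0\}.
\end{equation}
The eigenvalues of $H(x)$ and the numbers $\alpha_v(x)\|v\|$ lie in a fixed compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
\textbf{(Step 1)} \emph{Directions of descent.} Let $E$ be the Borel set of full measure on which all $U_z$, $z\in\Q^n$, and all $b_v$ are differentiable. For $x\in E$ and $p\in\R^n$, consider the following conditions on $\psi\in\R^n$:
\begin{align}
\|\psi\|&\leq K\|p\|_*,\label{c1}\\
\ip{\nabla b_v(x)}\psi&\geq\gamma\ip pv/\|v\|&&\text{for all }v\in\Q^n\text{ with }\ip pv>0,\label{c2}\\
\ip{\nabla U_z(x)}\psi&\geq0&&\text{for all }z\in\Q^n\text{ with }\ip p{x-z}>0.\label{c3}
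\end{align}
They have a solution. Indeed, by Lemma \ref{lem-lyap} and \eqref{buse}, any limit point of $(x-F(x,tp))/t$ as $t\downarrow0$ is one. For fixed $p$ these are countably many Borel conditions on $(x,\psi)$. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke} states that a Borel set with nonempty sections has a selection measurable with respect to the $\sigma$-algebra generated by the analytic sets. So there is a Lebesgue measurable solution $\psi_p(x)$, whether or not $F$ is measurable.

Almost every $\bar x\in E$ is a Lebesgue point of $\psi_p$ for all $p\in\Q^n$. We prove \eqref{structure} at such a point.

\smallskip\noindent\textbf{(Step 2)} \emph{Blow-up.} Choose $z_j\in\Q^n$ with $\|z_j-\bar x\|\leq1/j$, and put $N_j(w)=jU_{z_j}(z_j+w/j)$. Along a subsequence, $N_j$ converges locally uniformly to a Lipschitz function $N$ with
\begin{equation}\label{Nbounds}
c\|w\|\leq N(w)\leq M\|w\| ,
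\end{equation}
and $\nabla N_j\to\nabla N$ weakly-$*$ in $L^\infty$. For $p\in\Q^n$, the functions $w\mapsto\psi_p(z_j+w/j)$ converge in $L^1_{\rm loc}$ to the constant $\psi(p):=\psi_p(\bar x)$. Passing to the limit in \eqref{c3} with $z=z_j$, we get
\begin{equation}\label{Nmono}
\ip{\nabla N(w)}{\psi(p)}\geq0\qquad\text{for a.e.\ $w$ with }\ip pw>0 .
\end{equation}
For $p\notin\Q^n$, let $\psi(p)$ be a limit point of $\psi(p_i)$ with rational $p_i\to p$. Then \eqref{Nmono} holds for every $p$, and so do \eqref{c1} and \eqref{c2} at $\bar x$. By \eqref{c2}, $\psi(p)\neq0$ for $p\neq0$.

\smallskip\noindent\textbf{(Step 3)} \emph{Projections.} Let $p\neq0$. By (F2), $N$ is nondecreasing in the direction $\psi(p)$ on the half-space $\{\ip pw\geq0\}$. If $\ip p{\psi(p)}\leq0$, this gives $N(-\psi(p))\leq N(0)=0$, contrary to \eqref{Nbounds}. Hence $\ip p{\psi(p)}>0$, and we set $\hat\psi(p)=\psi(p)/\ip p{\psi(p)}$.

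A null set meets almost every hyperplane through the origin in a set of zero $(n-1)$-dimensional measure. So, for a.e.\ $p$, the function $N$ is differentiable at almost every point $w$ of $p^\perp$. At such a point, monotonicity on the two half-spaces gives $\ip{\nabla N(w)}{\hat\psi(\pm p)}\geq0$. The vector $\eta=\hat\psi(p)+\hat\psi(-p)$ lies in $p^\perp$. Applying (F2) within $p^\perp$, we find $N(-\eta)\leq N(0)=0$, and so $\eta=0$. Therefore, for a.e.\ $p$, the linear projection
\[
\Pi_pw=w-\ip pw\hat\psi(p)
\]
onto $p^\perp$ satisfies $N(\Pi_pw)\leq N(w)$ on both half-spaces.

\smallskip\noindent\textbf{(Step 4)} \emph{The ellipsoid.} Let $\mathcal B$ be the convex hull of $\{N\leq1\}\cup-\{N\leq1\}$. It is a symmetric convex body lying between the balls of radii $1/M$ and $1/c$, and $\Pi_p\mathcal B\subset\mathcal B$ for a.e.\ $p$. By taking limits, every hyperplane through the origin is the range of a projection that maps $\mathcal B$ into itself. Lemma \ref{lem-BK} gives $\mathcal B=\{|w|_H\leq1\}$, and the eigenvalues of $H$ are bounded above and below independently of $\bar x$.

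A projection of norm one in an inner product space is orthogonal. Hence $\psi(p)$ is a positive multiple of $H^{-1}p$ for a.e.\ $p$. By \eqref{c2} and (F1), $H^{-1}\nabla b_v(\bar x)$ is a nonnegative multiple of $v$. Finally, \eqref{c1} and \eqref{c2} give $\|\nabla b_v(\bar x)\|_*\geq\gamma/K$, while $\|\nabla b_v(\bar x)\|_*\leq K$. This yields the bounds on $\alpha_v$.
\end{proof}

It remains to integrate \eqref{structure}. The first step below is a Lipschitz version of the ratio condition of \cite{FK}. The second is the separation of variables familiar from utility theory \cite{De,Le}.

\begin{lemma}\label{lem-integrate}
Let $n\geq3$. There are $\omega$ satisfying Assumption 2 and strictly increasing functions $\phi_v$ such that $b_v(x)=\phi_v(\ip v{\nabla\omega(x)})$ for all $x\in\R^n$ and $v\in\Q^n\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Write $u_i=b_{\mathbf e_i}$ and $\alpha_i=\alpha_{\mathbf e_i}$. In this proof, subscripts on $x$ denote coordinates.

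\smallskip\noindent\textbf{(Step 1)} \emph{The map $u=(u_1,\dots,u_n)$ is a bi-Lipschitz bijection of $\R^n$.} Put
\[
u^{(i)}(x)=(u_1(x),\dots,u_i(x),x_{i+1},\dots,x_n),\qquad 0\leq i\leq n.
\]
By \eqref{structure}, $\det Du^{(i)}$ is $\alpha_1\cdots\alpha_i$ times the $i$th leading principal minor of $H$. It therefore lies between two positive constants a.e. Suppose that $u^{(i-1)}$ is a bi-Lipschitz bijection, as is true for $i=1$. The Lipschitz map $u^{(i)}\circ(u^{(i-1)})^{-1}$ changes only the $i$th coordinate. The $i$th partial derivative of its $i$th component is thus its Jacobian determinant, which is bounded below by a positive constant. By (F2), this map is a bi-Lipschitz bijection, and hence so is $u^{(i)}$.

\smallskip\noindent\textbf{(Step 2)} \emph{Separation of variables.} Let $i\neq j$ and $v=\mathbf e_i+\mathbf e_j$. By \eqref{structure},
\[
\nabla b_v=\frac{\alpha_v}{\alpha_i}\nabla u_i+\frac{\alpha_v}{\alpha_j}\nabla u_j\quad\text{a.e.}
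\]
Thus $\tilde b=b_v\circ u^{-1}$ has $\partial_k\tilde b=0$ a.e.\ for $k\notin\{i,j\}$, so it depends only on $(u_i,u_j)$. Since $\alpha_i/\alpha_j=\partial_j\tilde b/\partial_i\tilde b$, there is a bounded measurable function $r_{ij}$ with
\[
\log\alpha_i-\log\alpha_j=r_{ij}(u_i,u_j)\quad\text{a.e.}
\]
For distinct $i,j,k$, it follows that $r_{ij}(u_i,u_j)=r_{ik}(u_i,u_k)-r_{jk}(u_j,u_k)$ for a.e.\ $u$. Set $m_{ij}(s)=\int_0^1r_{ij}(s,t)\,dt$. Integration over $u_k\in[0,1]$ gives
\[
r_{ij}(u_i,u_j)=m_{ik}(u_i)-m_{jk}(u_j)\quad\text{a.e.}
\]
A further integration over $u_j\in[0,1]$ shows that $m_{ij}-m_{ik}$ is a.e.\ constant. For each $i$, let $m_i$ be one of the functions $m_{ij}$. Then the $n$ functions $\log\alpha_i-m_i(u_i)$ differ from one another by constants a.e. After adding constants to the $m_i$, they are all equal a.e.\ to one bounded function, which we call $\log\rho$.

\smallskip\noindent\textbf{(Step 3)} \emph{The mirror map.} Define the bi-Lipschitz bijection $\xi:\R^n\to\R^n$ by
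\[
\xi_i(x)=\int_0^{u_i(x)}e^{-m_i(s)}\,ds .
\]
Then $\nabla\xi_i=e^{-m_i(u_i)}\alpha_iH\mathbf e_i=\rho H\mathbf e_i$, that is, $D\xi=\rho H$ a.e. This matrix is symmetric, so $\xi=\nabla\omega$ for some $\omega$. Its eigenvalues lie between two positive constants, so $\omega$ satisfies Assumption 2. Finally, the Lipschitz function $b_v\circ\xi^{-1}$ has gradient $(\alpha_v/\rho)v$ a.e. By (F2), it is constant on hyperplanes orthogonal to $v$ and strictly increasing along $v$.
\end{proof}

\section{Proofs of main results}

Theorem \ref{thm-direct} needs only Lemma \ref{lem-step}. The other three theorems rest on Lemmas \ref{lem-lyap} and \ref{lem-integrate}.

\subsection{Proof of Theorem \ref{thm-direct}}
Set $y_0=x_0$, $\ep_0=0$ and
\[
S_k=\Big(V_\omega(x_k^*,y_k)+\theta\lambda_-\sum_{j=1}^k\big(f_j(y_j)-f_j(x_j^*)\big)\Big)^{1/2}.
\]
Let $\delta_k=\Lambda(\|x_k^*-x_{k-1}^*\|+\ep_{k-1})$ and $\eta_k=\lambda_+\sqrt{2/\sigma}\,\|e_k\|_*$. Lemma \ref{lem-step} gives
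\[
S_k^2\leq(S_{k-1}+\delta_k)^2+\eta_kS_k,
\]
and hence $S_k\leq S_{k-1}+\delta_k+\eta_k$. Since $S_0\leq\Lambda\|x_0-x_0^*\|$, we get
\begin{equation}\label{ST}
\sqrt{2\sigma}\,S_T\leq G(\|x_0-x_0^*\|+\Sigma_T+P_T)+2\lambda_+E_T .
\end{equation}
To pass from $y_k$ to $x_k$, write $f_k-f_k(x_k^*)=\tilde g+\tilde h$, where $\tilde g$ is $g_k$ minus its tangent at $x_k^*$. Both terms are nonnegative, $\tilde h$ is $2B$-Lipschitz, and $\|\nabla\tilde g\|_*^2\leq2L\tilde g$. Smoothness gives $\tilde g(x_k)\leq2\tilde g(y_k)+L\ep_k^2$, and so
\begin{equation}\label{ytox}
f_k(x_k)-f_k(x_k^*)\leq2\big(f_k(y_k)-f_k(x_k^*)\big)+L\ep_k^2+2B\ep_k .
\end{equation}
Summing over $k$ and using \eqref{ST} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm-converse}}\label{sec-converse}
A run of a mirror rule is an instance of \eqref{alg} with $h_k=0$, $e_k=0$ and $x_k^*=z$. By Theorem \ref{thm-direct}, the rule is robust, with any $L<2\sigma/\lambda_+$.

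Conversely, let $F$ be robust or averaging, normalized as in Section 3, and take $\omega$ from Lemma \ref{lem-integrate}. Fix $x$ and $p\neq0$, and put $q=\nabla\omega(x)-\nabla\omega(F(x,p))$. Since $\phi_v$ is increasing, \eqref{buse} gives $\ip qv>0$ for every rational $v$ with $\ip pv>0$. By (F1), $q=\lambda(x,p)p$ with $\lambda(x,p)>0$.

Since $b_v$ is $K$-Lipschitz, \eqref{buse} and Lemma \ref{lem-lyap}(1) give
\[
(\gamma/K)\|p\|_*\leq\|F(x,p)-x\|\leq K\|p\|_* .
\]
By Assumption 2, we conclude that $\sigma\gamma/K\leq\lambda(x,p)\leq GK$. For $p=0$, the identity \eqref{mirror} holds because $F(x,0)=x$. Thus $F$ is a mirror rule. \qed

\subsection{Proof of Theorem \ref{thm-random}}
We begin with (2), and we may assume $L=1$. Write $\xi=\nabla\omega$, which is a homeomorphism of $\R^n$. We claim that there are $\bar x$ and $\zeta$ such that $\xi(\bar x)$ is not on the segment joining $\xi(\bar x-\zeta)$ and $\xi(\bar x+\zeta)$. Otherwise, by bisection and continuity, $\xi$ would map collinear points to collinear points. For $n\geq2$, a bijection of $\R^n$ with this property is affine, by the fundamental theorem of affine geometry \cite[Section 2.6]{Be}. This proves the claim.

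By separation and continuity, there are a unit vector $v$, a number $\kappa>0$ and a neighborhood $O=\{x:\|\xi(x)-\xi(\bar x)\|_*\leq\eta\}$ of $\bar x$ such that
\[
\ip v{\xi(x\pm\zeta)-\xi(\bar x)}\geq\kappa\qquad\text{for all $x\in O$ and both signs.}
\]
Let $x_0=\bar x$ and $z=\bar x-rv$. We use blocks of $m+1$ rounds, each starting in $O$. The first round of a block has zero loss and error $\varsigma_k\zeta$. The other $m$ rounds are exact and use the loss \eqref{rankone} with
\[
p_k=\frac{\xi(x_{k-1})-\xi(\bar x)}{2\lambda_+}.
\]
By \eqref{mirror}, each of these rounds multiplies $\xi(x_{k-1})-\xi(\bar x)$ by a number in $[\frac12,1-\frac{\lambda_-}{2\lambda_+}]$. We can therefore choose $m\geq1$, independently of $r$, so that every block ends in $O$.

All $x_k$ and $p_k$ stay in a bounded set independent of $r$, and $\ip{p_k}v\geq2^{-m}\kappa/\lambda_+$. For large $r$, the triples $(x_{k-1},p_k,z)$ are therefore admissible, and
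\[
g_k(x_k)-g_k(z)=\frac{\ip{p_k}{x_k-z}^2}{2\ip{p_k}{x_{k-1}-z}}=\frac r2\ip{p_k}v+O(1)
\]
uniformly over these rounds. They make up at least a third of the first $T\geq2$ rounds. This proves (2) with $\ep=\|\zeta\|$.

For (1), let $F$ be averaging. It is a mirror rule by Section \ref{sec-converse}. If $\nabla\omega$ were not affine, then (2) and \eqref{averaging} would give $c\,rT\leq C(r^2+\ep^2T)$, which fails for $T=\lceil r^2\rceil$ and large $r$. So $\omega$ is quadratic, and $F$ has the stated form with $A=(\nabla^2\omega)^{-1}$.

Conversely, a rule of this form is a mirror rule with $\omega(x)=\frac12\ip{A^{-1}x}x$. Take $L<2\sigma/\lambda_+$. Since $\omega$ is quadratic and $\varsigma_k$ has mean zero,
\[
\mathbb EV_\omega(z,x_k)\leq\mathbb EV_\omega(z,y_k)+\tfrac G2\mathbb E\ep_k^2 .
\]
We add this to the expectation of \eqref{onestep}, sum over $k$ and apply \eqref{ytox}. The result is \eqref{averaging}. \qed

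\subsection{Proof of Theorem \ref{thm-constant}}
Choose $H$ with $\|\cdot\|\leq|\cdot|_H\leq d\|\cdot\|$. A loss that is $L$-smooth for $\|\cdot\|$ is $L$-smooth for $|\cdot|_H$. We apply Theorem \ref{thm-direct} in the norm $|\cdot|_H$, with $\omega=\frac12|\cdot|_H^2$ and $\lambda_k=1/L$, so that $\sigma=G=\theta=1$. It shows that $F(x,p)=x-H^{-1}p/L$ is $(L,2Ld^2)$-robust for $\|\cdot\|$.

For the lower bound, we normalize $L=1$ and show that $d\leq4M$. A single round from $x_0=z$, with a loss $\frac12\ip a{\cdot-z}^2$, $\|a\|_*=1$, and a unit error vector $w$ with $\ip aw=1$, gives $M\geq1$. This settles $n\leq2$, where $d\leq\sqrt2$. Let $n\geq3$, so that \eqref{mirror} holds.

We first claim that $U_z$ is constant on the level sets of $V_\omega(z,\cdot)$. Regard these two functions as functions $\tilde U$ and $\tilde V$ of $\xi=\nabla\omega(x)$. Then $\tilde V(\xi)=\omega^*(\xi)-\ip\xi z+\omega(z)$, where $\omega^*$ is the convex conjugate. So $\tilde V$ is $C^1$ and strongly convex, with gradient $x-z$. We apply \eqref{decrease} and \eqref{mirror} to $tp$ and let $t\downarrow0$. Wherever $\tilde U$ is differentiable, this gives $\ip{\nabla\tilde U}p\geq0$ for all $p$ with $\ip p{x-z}>0$. By (F1), $\nabla\tilde U$ is parallel to $\nabla\tilde V$ a.e. The value of $\tilde V$ and the direction of $\xi-\nabla\omega(z)$ form $C^1$ coordinates on $\R^n\setminus\{\nabla\omega(z)\}$, with range $(0,\infty)\times S^{n-1}$. In these coordinates $\tilde U$ is locally Lipschitz, and its derivative along the sphere vanishes a.e. The claim follows.

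Fix a point $x$ where $\nabla\omega$ is differentiable, and now let $H=\nabla^2\omega(x)$. By the definition of $d$, there are $w,w'$ with $\|w\|=\|w'\|=1$ and $|w'|_H\geq d|w|_H$. Choose $a$ with $\|a\|_*=\ip aw=1$. For $r>0$, put $p=ra$ and $\tau=\ip a{x-F(x,p)}/r$. With $z=x-sw$, the triple $(x,p,z)$ is admissible for $s=r$ and for $s=2r$, and
\[
\frac{\sqrt\ell}s=|1-\tau|\quad\text{if }s=r,\qquad\frac{\sqrt\ell}s=\frac{|2-\tau|}{\sqrt8}\quad\text{if }s=2r .
\]
Take $s=r$ if $\tau\geq5/4$, and $s=2r$ otherwise. In both cases $U_z(x)\geq\sqrt\ell\geq s/4$.

Choose $s'>0$ with $V_\omega(z,z+s'w')=V_\omega(z,x)$. By Assumption 2, $s'=O(r)$. Taylor expansion at $x$ gives $s'^2|w'|_H^2=s^2|w|_H^2+o(r^2)$ as $r\to0$. By the claim and Lemma \ref{lem-lyap}(2),
\[
\frac s4\leq U_z(x)=U_z(z+s'w')\leq Ms'\leq(1+o(1))\frac{Ms}d .
\]
Hence $d\leq4M$, that is, $C=M^2/2\geq d^2/32$. \qed

\section{Examples}

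We apply Theorem \ref{thm-converse} to two common alternatives to mirror descent. We then show that the second one behaves differently in the plane.

\begin{example}[Natural gradient]
Let $n\geq3$ and $F(x,p)=x-A(x)p$, where $A$ is any matrix field. Suppose that $F$ is robust. By \eqref{mirror}, each $A(x)$ is invertible, and $\nabla\omega$ maps every line through $x$ into a line. Hence $\nabla\omega$ is affine, and $A(x)$ is a scalar multiple of one fixed positive definite matrix.

In particular, the natural gradient step $x-\lambda\nabla^2\omega_0(x)^{-1}p$ is not robust unless $\nabla^2\omega_0$ is constant up to a scalar factor. This is so although the step agrees with mirror descent to first order in $p$.
\end{example}

\begin{example}[Steepest descent]\label{ex-steep}
Let $\phi$ be half the square of a norm, and let $F(x,p)\in x-\partial\phi(p)$. This is steepest descent with respect to the dual of that norm. It includes greedy coordinate descent and scaled sign descent.

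Suppose that $n\geq2$ and that $F$ is a mirror rule. Let $H=\nabla^2\omega(x)$ at a point where it exists. Applying \eqref{mirror} to $tp$ with $t\downarrow0$, we see that $\nabla\phi(p)$ is parallel to $H^{-1}p$ for a.e.\ $p$. So $\phi$ is constant on the ellipsoids $\ip{H^{-1}p}p=\text{const}$, and by homogeneity it is quadratic. For $n\geq3$, steepest descent is therefore robust only if the norm comes from an inner product.
\end{example}

\begin{example}[The plane]\label{ex-plane}
Let $n=2$ and $\|\cdot\|=|\cdot|$. Let $\phi$ be as in Example \ref{ex-steep}, non-quadratic, and satisfying Assumption 2 with constants $\sigma,G$. One such function is $\phi(p)=|p|^2+(p_1^4+p_2^4)^{1/2}$. Then $F(x,p)=x-\nabla\phi(p)$ is not a mirror rule. We show that it is robust.

Let $J$ be the rotation by $\pi/2$, and put $\Phi(w)=\phi(Jw)$. We claim that
\begin{equation}\label{planar}
\ip{\nabla\Phi(w)}{\nabla\phi(p)}\geq\sigma^2\ip pw\qquad\text{whenever }\ip pw\geq0 .
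\end{equation}
Let $w\neq0$, $a=Jw$ and $q=\nabla\Phi(w)=J^{\top}\nabla\phi(a)$. We have $\ip aw=0$ and $\ip qw>0$. Hence $p=ta+\tau q$ with $t\in\R$ and $\tau=\ip pw/\ip qw\geq0$. The vector $\nabla\phi(ta)=t\nabla\phi(a)$ is orthogonal to $q$, and $|q|\geq\sigma|w|$. Therefore
\[
\ip q{\nabla\phi(p)}=\ip q{\nabla\phi(ta+\tau q)-\nabla\phi(ta)}\geq\sigma\tau|q|^2\geq\sigma^2\tau\ip qw,
\]
which is \eqref{planar}.

Now let $L\leq\sigma^2/G^3$, and let $g$ be convex, $L$-smooth and minimized at $z$. Put $p=\nabla g(x)$, $w=x-z$ and $y=F(x,p)$. Since $|p|^2\leq L\ip pw$, \eqref{planar} gives
\[
\Phi(y-z)\leq\Phi(w)-\sigma^2\ip pw+\tfrac{G^3}2|p|^2\leq\Phi(w)-\tfrac{\sigma^2}2\ip pw .
\]
Also $g(y)\leq g(x)-(\sigma-LG^2/2)|p|^2\leq g(x)\leq g(z)+\ip pw$. It follows that
\[
\tfrac{\sigma^2}2\big(g(y)-g(z)\big)+\Phi(y-z)\leq\Phi(x-z).
\]
This inequality takes the place of \eqref{onestep}, and $\sqrt\Phi$ is Lipschitz because it is a norm. The proof of Theorem \ref{thm-direct} then gives \eqref{robust}. Hence Theorem \ref{thm-converse} fails for $n=2$, even among Lipschitz rules.
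\end{example}

\end{document}
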